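\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\SWp}{\underline{\mathsf{W}}_p}
\newcommand{\MSWp}{\overline{\mathsf{W}}_p}
\newcommand{\emp}{\hat{\mu}_n}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Elementary Proofs of Statistical and Robustness\\
Guarantees for Sliced Wasserstein Distances}
\author{Claude}
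\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nietert, Sadhu, Goldfeld, and Kato bounded the average- and max-sliced
$p$-Wasserstein distances between a log-concave distribution and its empirical
measure. We give a short proof of their theorem, for every $1\le p<\infty$ and
with the same dependence on the sample size and on the rank and norm of the
covariance matrix. Both bounds follow from one moment inequality on the real
line, which we obtain by comparing sorted samples with sums of independent
Laplace variables. The argument uses no Poincar\'e or entropy inequality, no
concentration theorem, and no previously known rate for empirical Wasserstein
distances. We also derive their second theorem, on minimax robust estimation,
from a single coupling.
\end{abstract}

\section{Introduction}

Slicing compares two distributions on $\R^d$ through their marginals on lines.
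Let $\mu^\theta$ be the law of $\theta^\intercal X$ for $X\sim\mu$, and let
$\omega$ be the uniform probability measure on the sphere $\sph$. The average-
and max-sliced Wasserstein distances of order $1\le p<\infty$ are
\[
\SWp(\mu,\nu):=\left[\int_{\sph}\Wp^p(\mu^\theta,\nu^\theta)\,d\omega(\theta)\right]^{1/p}
\quad\text{and}\quad
\MSWp(\mu,\nu):=\sup_{\theta\in\sph}\Wp(\mu^\theta,\nu^\theta).
\]
They are used in place of $\Wp$ when $d$ is large \cite{rabin,deshpande}.
Nietert, Sadhu, Goldfeld, and Kato \cite{NSGK} justified this practice with
empirical convergence rates for log-concave populations and with minimax risks
under contamination. This note simplifies the proofs of those results.

\subsection{Earlier Approaches to Empirical Rates and Robustness}

The proof of the empirical rates in \cite[Theorem 1]{NSGK} treats the mean and
the fluctuations of each projected distance separately. For the mean, it inserts
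a Cheeger bound \cite{KLS} into a theorem of Bobkov and Ledoux
\cite[Theorem 6.6]{BL}. For the fluctuations, it converts the Cheeger bound into
a Poincar\'e inequality, passes to a modified logarithmic Sobolev inequality,
tensorizes, and deduces a two-regime concentration inequality \cite{ledoux}. A
maximal inequality over a net of directions completes the argument, as in
\cite{lin}.

Better dependence on the dimension is known for particular orders, by heavier
methods. For $p=2$ and isotropic log-concave populations, Bartl and Mendelson
\cite{BM} obtain the rate $\sqrt{d/n}\,\log^2(n/d)$ with high probability when
$n/d$ is large. They use Talagrand's inequality for VC classes and estimates for
log-concave random matrices. For $p=1$, Boedihardjo \cite{boedihardjo} obtains
essentially sharp bounds under moment assumptions, using majorizing measures. We
do not recover these refinements. Our subject is the theorem of \cite{NSGK},
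which covers all $p$.

The robust estimation risks in \cite[Theorem 2]{NSGK} are derived from
generalized resilience \cite{SCV,ZJS}, by way of auxiliary integral probability
metrics. They were extended to higher-dimensional slices in \cite{NCG}.

\subsection{Contributions}

Our main contribution is a direct proof of the empirical rates. We bound
\emph{all} moments of a one-dimensional empirical Wasserstein distance at once
(Proposition~\ref{prop:moments}), so that mean and fluctuations need no separate
treatment. The moment of order $p$ gives the average-sliced rate. The moment of
order about $k\log n$, where $k$ is the rank of the covariance matrix, gives the
max-sliced rate. The one-dimensional rate theorem and the chain of functional
inequalities described above are both replaced by the identity
$\E e^{t\eta}=(1-t^2)^{-1}$ for a Laplace variable $\eta$. We also show that the
robust risk bounds follow from H\"older's inequality under a maximal coupling.

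The ingredients are classical, and what we add is their combination.
Lemma~\ref{lem:quantile} is the one-dimensional Cheeger bound \cite{KLS,bobkov}
in the quantile form that goes back to \cite{BH}; we include a short proof.
Comparison with an independent sorted sample is used in \cite{BL}. R\'enyi's
representation \cite{renyi} was applied to concentration of order statistics by
Boucheron and Thomas \cite{BT} and by Fresen \cite{fresen}. Setting aside the $r$
largest coefficients of a sum when computing its $r$th moment is a standard
device; see \cite{GK}. Discretizing the sphere by means of Lipschitz continuity
in $\theta$ follows \cite{NWR,lin,NSGK}.

\section{Background and Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm on
$\R^n$, and $\|Y\|_{L^r}:=(\E|Y|^r)^{1/r}$ for a real random variable $Y$. The
symbols $\vee$ and $\wedge$ denote maximum and minimum. Constants hidden by
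$\asymp$ are universal, and those hidden by $\lesssim_p$ depend only on $p$.

The set of Borel probability measures on $\R^d$ is $\cP(\R^d)$. The distance
$\Wp(\mu,\nu)$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over couplings $(X,Y)$ of
$\mu$ and $\nu$. It satisfies the triangle inequality, and hence so do $\SWp$ and
$\MSWp$. The empirical measure of $n$ independent draws from $\mu$ is $\emp$.
Order statistics are indexed increasingly, $U_{(1)}\le\dots\le U_{(n)}$.

\paragraph{Classical facts.}
A measure $\mu\in\cP(\R^d)$ is log-concave when
$\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all nonempty
compact $A,B$ and all $\lambda\in[0,1]$. The proof of the empirical rates draws
on three textbook facts.

\begin{fact}[Log-concavity \cite{borell}]\label{fact:lc}
A log-concave measure has finite moments of all orders, and its linear images are
log-concave. A log-concave measure on $\R$ is either a point mass or has a
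log-concave density.
\end{fact}

\begin{fact}[R\'enyi's representation {\cite{renyi}; see \cite[Theorem 2.5]{BT}}]
\label{fact:renyi}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$, and let $\xi_1,\dots,\xi_n$ be
i.i.d.\ standard exponential. Then $(-\log U_{(i)})_{i\le n}$ has the same law as
$(\sum_{j=i}^n\xi_j/j)_{i\le n}$.
\end{fact}

This is the memoryless property: while $j$ unit-rate clocks are still running,
the wait for the next ring is exponential with rate $j$, independently of the
past.

\begin{fact}[Nets]\label{fact:net}
For $0<\delta\le1$, the unit sphere of a $k$-dimensional Euclidean space contains
a $\delta$-net with at most $(3/\delta)^k$ points.
\end{fact}

Indeed, the balls of radius $\delta/2$ around a maximal $\delta$-separated set
have disjoint interiors and lie in a ball of radius $3/2$.

\section{Empirical Convergence Rates}

The following is the main theorem, in the generality of \cite[Theorem 1]{NSGK}.

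\begin{theorem}[Empirical rates]\label{thm:rates}
Let $\mu\in\cP(\R^d)$ be a log-concave measure whose covariance matrix $\Sigma$
has rank $k$. For all $1\le p<\infty$ and $n\ge2$,
\begin{subequations}
\begin{align}
\E\big[\SWp(\emp,\mu)\big]
&\lesssim_p\|\Sigma\|_{\op}^{1/2}\,
\frac{\sqrt{(\log n)^{\ind_{\{p=2\}}}}}{n^{1/(2\vee p)}},\label{eq:avg}\\
\E\big[\MSWp(\emp,\mu)\big]
&\lesssim_p\|\Sigma\|_{\op}^{1/2}\left(\frac{k\log n}{n^{1/p}}
+\frac{\sqrt{k\log n}}{n^{1/(2\vee p)}}
+\frac{\sqrt{(\log n)^{\ind_{\{p=2\}}}}}{n^{1/(2\vee p)}}\right).\label{eq:max}
\end{align}
\end{subequations}
\end{theorem}

The change of behavior at $p=2$ enters the proof only through the elementary sum
\begin{equation}\label{eq:a}
a_{n,p}:=\bigg(\frac1n\sum_{i=1}^n i^{-p/2}\bigg)^{1/p},
\qquad\text{which satisfies}\qquad
n^{-1/p}\le a_{n,p}\lesssim_p
\frac{\sqrt{(\log n)^{\ind_{\{p=2\}}}}}{n^{1/(2\vee p)}}
\end{equation}
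for $n\ge2$. Appendix~\ref{app:rates} deduces both parts of
Theorem~\ref{thm:rates} from the next inequality.

\begin{proposition}[Moments on the line]\label{prop:moments}
Let $\gamma\in\cP(\R)$ be log-concave with variance at most $s^2$, where $s\ge0$.
For all $n\ge1$ and all real $r\ge p\ge1$,
\[
\big\|\Wp(\hat\gamma_n,\gamma)\big\|_{L^r}
\le48\,s\big(r\,n^{-1/p}+\sqrt r\,a_{n,p}\big).
\]
\end{proposition}

To prove it (Appendix~\ref{app:moments}), we match the sorted sample with an
independent sorted sample. The gaps between matched points are dominated by the
corresponding gaps for exponential samples. By Fact~\ref{fact:renyi}, the latter
are $\sum_{j\ge i}\eta_j/j$ with independent Laplace variables $\eta_j$. The
indices $j\le r$ produce the first term of the bound, and the indices $j>r$
produce the second.

\begin{remark}[Tail bounds]
The proof controls every moment of $\MSWp(\emp,\mu)$ of order
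$r\ge p+k\log(3n)$; see \eqref{eq:maxmoment}. For such $r$, Markov's inequality
gives
\[
\PP\Big(\MSWp(\emp,\mu)>650\,e\,\|\Sigma\|_{\op}^{1/2}
\big(r\,n^{-1/p}+\sqrt r\,a_{n,p}\big)\Big)\le e^{-r}.
\]
In contrast with \cite[Appendix B]{NSGK}, this requires no estimate of the
Poincar\'e constant of $\mu$ on $\R^d$.
\end{remark}

\section{Robust Estimation}

This section is independent of the previous one. Let $\cG_q(\sigma)$ consist of
the laws of integrable random vectors $X$ in $\R^d$ such that
$\|\theta^\intercal(X-\E X)\|_{L^q}\le\sigma$ for every $\theta\in\sph$. An
estimator sees a measure $\tilde\mu$ that is $\eps$-close to an unknown
$\mu\in\cG_q(\sigma)$ in the distance
$\|\mu-\tilde\mu\|_{\tv}:=\sup_A|\mu(A)-\tilde\mu(A)|$. The best worst-case error
under a distance $\sD$ is
\[
R\big(\sD,\cG_q(\sigma),\eps\big):=\inf_{T:\cP(\R^d)\to\cP(\R^d)}\
\sup_{\mu\in\cG_q(\sigma),\ \|\mu-\tilde\mu\|_{\tv}\le\eps}
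\sD\big(T(\tilde\mu),\mu\big).
\]
The next statement is \cite[Theorem 2]{NSGK}.

\begin{theorem}[Minimax risk under contamination]\label{thm:robust}
For all $1\le p<q<\infty$, $\sigma\ge0$, and $0\le\eps\le0.49$,
\[
R\big(\SWp,\cG_q(\sigma),\eps\big)\asymp
\sigma\sqrt{(1\vee d/q)(1\wedge p/d)}\;\eps^{1/p-1/q},\qquad
R\big(\MSWp,\cG_q(\sigma),\eps\big)\asymp\sigma\,\eps^{1/p-1/q}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Two clean measures that are compatible
with the same observation can be coupled so that they differ with probability at
most $2\eps$. The projections of the difference have $L^q$ norm $O(\sigma)$, and
H\"older's inequality yields both upper bounds.

\begin{remark}[Comparison with \cite{NSGK}]
We keep the estimator of \cite{NSGK}, which follows the minimum distance
principle of \cite{DL}, and, up to symmetrization, its two lower bound examples.
Comparing means through shared mass is the idea underlying resilience
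\cite{SCV}. The saving comes from applying H\"older's inequality to the coupled
difference itself, which removes the auxiliary metrics and the transfer of
resilience between them.
\end{remark}

\section{Summary and Concluding Remarks}

This note gave elementary proofs of the two theorems of \cite{NSGK}.
\begin{itemize}
\item \textbf{Empirical convergence rates:} One moment inequality for sums of
Laplace variables yields the average- and max-sliced rates for all $p$.
\item \textbf{Robust estimation:} One coupling yields the upper bounds on both
minimax risks.
\end{itemize}
The first argument needs log-concavity only through the quantile estimate of
Lemma~\ref{lem:quantile} for each marginal. It takes no account of the dependence
between directions beyond continuity, and the results of \cite{BM,boedihardjo}
show that finer methods can improve the dependence on dimension.

\appendix

\section{Log-Concave Quantile Functions}

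\begin{lemma}[Comparison with exponential quantiles]\label{lem:quantile}
Let $s>0$ and let $\gamma\in\cP(\R)$ be log-concave with variance in $(0,s^2]$.
Its quantile function $Q$ satisfies
\[
|Q(u)-Q(v)|\le6s\left(\Big|\log\frac vu\Big|+\Big|\log\frac{1-v}{1-u}\Big|\right),
\qquad u,v\in(0,1).
\]
\end{lemma}

\begin{proof}
Let $f$ be the log-concave density of $\gamma$ and $F$ its distribution function.
For $x\le y$ and $t\ge0$, the points $x$ and $y-t$ lie in $[x-t,y]$ and are
symmetric about its midpoint. Hence $f(x-t)f(y)\le f(x)f(y-t)$. Integrating over
$t\ge0$ gives $F(x)f(y)\le f(x)$. By reflection, $(1-F(x))f(y)\le f(x)$ for
$y\le x$. Therefore
\[
F(x)\big(1-F(x)\big)f(y)\le f(x)\qquad\text{for all }x,y\in\R.
\]
Integrate in $y$ over the interval of length $4s$ centered at the mean. It has
mass at least $3/4$ by Chebyshev's inequality, so $F(1-F)\le6sf$. Being
log-concave, $f$ is positive and continuous on the open interval $\{0<F<1\}$.
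Thus $Q$ is continuously differentiable, with
\[
0<Q'(u)=\frac1{f(Q(u))}\le6s\Big(\frac1u+\frac1{1-u}\Big).
\]
Integrating between $u$ and $v$ proves the lemma.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

We may assume that $\gamma$ is not a point mass. Let $Q$ be its quantile
function.

\medskip\noindent\underline{Step 1: Reduction to Laplace sums.}
Let $U_1,\dots,U_n,V_1,\dots,V_n$ be i.i.d.\ uniform on $(0,1)$, and realize
$\hat\gamma_n$ as the empirical measure of $Q(U_1),\dots,Q(U_n)$. Define vectors
$D,S,S'\in\R^n$ by
\[
D_i:=Q(U_{(i)})-Q(V_{(i)}),\qquad
S_i:=\log\frac{V_{(i)}}{U_{(i)}},\qquad
S_i':=\log\frac{1-V_{(i)}}{1-U_{(i)}}.
\]
Take an independent index $I$, uniform on $\{1,\dots,n\}$. Conditionally on
$U=(U_1,\dots,U_n)$, the pair $(Q(U_{(I)}),Q(V_{(I)}))$ is a coupling of
$\hat\gamma_n$ and $\gamma$. So
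$\Wp^p(\hat\gamma_n,\gamma)\le n^{-1}\E[\,|D|_p^p\mid U\,]$.

Lemma~\ref{lem:quantile} gives $|D|_p\le6s(|S|_p+|S'|_p)$, and the symmetry
$u\mapsto1-u$ shows that $|S'|_p$ has the same law as $|S|_p$. Since $r\ge p$,
conditional Jensen's inequality yields
\begin{equation}\label{eq:reduction}
\big\|\Wp(\hat\gamma_n,\gamma)\big\|_{L^r}
\le n^{-1/p}\big\||D|_p\big\|_{L^r}
\le12\,s\,n^{-1/p}\big\||S|_p\big\|_{L^r}.
\end{equation}
By Fact~\ref{fact:renyi}, we may take $S_i=\sum_{j=i}^n\eta_j/j$, where the
$\eta_j$ are i.i.d.\ differences of two independent standard exponentials. They
have density $e^{-|x|}/2$, so $\E e^{|\eta_j|/2}=2$ and
$\E e^{t\eta_j}=(1-t^2)^{-1}$ for $|t|<1$.

\medskip\noindent\underline{Step 2: Moments of the Laplace sums.}
Since $y^r\le(r/e)^re^y$ for $y\ge0$, any random variable $Y$ satisfies
\begin{equation}\label{eq:exp}
\E e^{|Y|}\le2e^r\quad\Longrightarrow\quad\|Y\|_{L^r}\le2r.
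\end{equation}
Write $S=A+B$, where $A_i$ collects the terms of $S_i$ with $j\le r$ and $B_i$
those with $j>r$.

For $j\le r\wedge n$, the term $\eta_j/j$ occurs in exactly $j$ coordinates of
$A$. Hence $|A|_p\le|A|_1\le\sum_{j\le r\wedge n}|\eta_j|$. It follows that
$\E e^{|A|_p/2}\le2^r$, and \eqref{eq:exp} gives $\||A|_p\|_{L^r}\le4r$.

Now fix $i$ and put $t=\sqrt{ri}/2$. Every index $j$ occurring in $B_i$ satisfies
$j\ge i\vee r\ge2t$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/4]$ and
$\sum_{j\ge i}j^{-2}\le2/i$, we get
\[
\E e^{\pm tB_i}=\prod_{i\le j\le n,\ j>r}\Big(1-\frac{t^2}{j^2}\Big)^{-1}
\le e^{4t^2/i}=e^r.
\]
Thus $\E e^{t|B_i|}\le2e^r$, and \eqref{eq:exp} gives
$\|B_i\|_{L^r}\le2r/t=4\sqrt{r/i}$. By the triangle inequality in $L^{r/p}$,
\[
\big\||B|_p\big\|_{L^r}\le\bigg(\sum_{i=1}^n\|B_i\|_{L^r}^p\bigg)^{1/p}
\le4\sqrt r\,n^{1/p}a_{n,p}.
\]
Altogether $\||S|_p\|_{L^r}\le4(r+\sqrt r\,n^{1/p}a_{n,p})$, and
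\eqref{eq:reduction} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Both distances are invariant under a common translation, so we may assume that
$\mu$ is centered. We may also assume $k\ge1$, since otherwise $\emp=\mu$. Put
$s:=\|\Sigma\|_{\op}^{1/2}$ and $w(\theta):=\Wp(\emp^\theta,\mu^\theta)$. For
$\theta\in\sph$, the measure $\mu^\theta$ is log-concave with variance at most
$s^2$, and $\emp^\theta$ is its empirical measure. By
Proposition~\ref{prop:moments},
\begin{equation}\label{eq:direction}
\|w(\theta)\|_{L^r}\le48\,s\big(r\,n^{-1/p}+\sqrt r\,a_{n,p}\big),
\qquad\theta\in\sph,\ r\ge p.
\end{equation}

\paragraph{Average-sliced case.}
Jensen's inequality, Fubini's theorem, and \eqref{eq:direction} with $r=p$ give
\[
\E\big[\SWp(\emp,\mu)\big]
\le\bigg(\int_{\sph}\E\big[w(\theta)^p\big]\,d\omega(\theta)\bigg)^{1/p}
\le96\,p\,s\,a_{n,p}.
\]
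In view of \eqref{eq:a}, this proves \eqref{eq:avg}.

\paragraph{Max-sliced case.}
Write $W:=\MSWp(\emp,\mu)$ and $M:=\MSWp(\mu,\delta_0)$; both are finite. For
independent $X,X'\sim\mu$, Jensen's inequality and
Proposition~\ref{prop:moments} with $n=1$ and $r=p$ give
\[
M=\sup_{\theta\in\sph}\|\theta^\intercal X\|_{L^p}
\le\sup_{\theta\in\sph}\|\theta^\intercal(X-X')\|_{L^p}\le96\,p\,s.
\]
Almost surely, $\mu$ and $\emp$ are supported on the $k$-dimensional range $H$ of
$\Sigma$. Then $w(\theta)$ depends only on the orthogonal projection of $\theta$
onto $H$ and is positively homogeneous. So $W$ is the supremum of $w$ over
$H\cap\sph$. Let $\cN$ be a $(1/n)$-net of this sphere with $|\cN|\le(3n)^k$
(Fact~\ref{fact:net}).

For any $\rho\in\cP(\R^d)$, projecting the same $Y\sim\rho$ in two directions
shows that
$\Wp(\rho^\theta,\rho^{\theta'})\le\|\theta-\theta'\|\,\MSWp(\rho,\delta_0)$.
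Apply this to $\rho=\mu$ and to $\rho=\emp$, noting that
$\MSWp(\emp,\delta_0)\le W+M$. We obtain
\[
W\le\max_{\theta\in\cN}w(\theta)+\frac{W+2M}{n},
\qquad\text{and so, as }n\ge2,\qquad
W\le2\max_{\theta\in\cN}w(\theta)+\frac{4M}{n}.
\]
Let $r\ge p+k\log(3n)$. Then $|\cN|^{1/r}\le e$ and
$4M/n\le384\,s\,r\,n^{-1/p}$. Bounding $\max_{\cN}w^r$ by $\sum_{\cN}w^r$ and
using \eqref{eq:direction}, we conclude that
\begin{equation}\label{eq:maxmoment}
\E W\le\|W\|_{L^r}
\le2e\max_{\theta\in\cN}\|w(\theta)\|_{L^r}+\frac{4M}{n}
\le650\,s\big(r\,n^{-1/p}+\sqrt r\,a_{n,p}\big).
\end{equation}
Finally, choose $r=p+k\log(3n)\lesssim_p k\log n$. For $p\ne2$, \eqref{eq:a} and
\eqref{eq:maxmoment} bound $\E W$ by a multiple of the first two terms of
\eqref{eq:max}. For $p=2$, we have
$\sqrt r\,a_{n,2}\lesssim\sqrt k\,(\log n)/\sqrt n\le k(\log n)/\sqrt n$, so the
first term of \eqref{eq:max} suffices.\qed

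\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Let $\Theta\sim\omega$, $c_t:=\|\Theta_1\|_{L^t}$, and $\alpha:=1/p-1/q\in(0,1)$.
By rotation invariance,
\begin{equation}\label{eq:rotation}
\int_{\sph}|\theta^\intercal z|^t\,d\omega(\theta)=c_t^t\,\|z\|^t,\qquad z\in\R^d.
\end{equation}
Set $\kappa=1$ if $\sD=\MSWp$, and $\kappa=c_p/c_q$ if $\sD=\SWp$. We show that
\[
\tfrac12\,\kappa\,\sigma\eps^\alpha\le R\big(\sD,\cG_q(\sigma),\eps\big)
\le204\,\kappa\,\sigma\eps^\alpha .
\]
The theorem then follows from the standard estimate
$c_t\asymp\sqrt{1\wedge t/d}$, which we verify at the end.

\paragraph{Lower bounds.}
Assume $\eps>0$. Let $Y$ be uniform on $\{\pm e_1\}$ if $\sD=\MSWp$, and let
$Y=\Theta/c_q$ if $\sD=\SWp$. In both cases $Y$ is symmetric,
$\sup_{\theta\in\sph}\|\theta^\intercal Y\|_{L^q}=1$, and the law of $Y$ is at
$\sD$-distance $\kappa$ from $\delta_0$. Put
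\[
\nu:=(1-\eps)\delta_0+\eps\,\mathrm{Law}\big(\sigma\eps^{-1/q}Y\big).
\]
Then $\nu,\delta_0\in\cG_q(\sigma)$ and
$\sD(\nu,\delta_0)=\kappa\sigma\eps^\alpha$. The observation
$\tilde\mu=\delta_0$ is compatible with both measures, so any estimator errs by
at least half this distance on one of them.

\paragraph{Upper bounds.}
Let $T(\tilde\mu)$ be any $\nu\in\cG_q(\sigma)$ with
$\|\nu-\tilde\mu\|_{\tv}\le\eps$. One exists for each admissible observation,
namely the clean measure $\mu$. Since $\|\mu-\nu\|_{\tv}\le2\eps$, a maximal
coupling $(X,X')$ of $\mu$ and $\nu$ has a difference $Z:=X-X'$ with
$\PP(Z\ne0)\le2\eps\le0.98$.

For $\theta\in\sph$ we have $\|\theta^\intercal(Z-\E Z)\|_{L^q}\le2\sigma$.
Restricting to the event $\{Z=0\}$ shows that
$0.02\,|\theta^\intercal\E Z|\le\E|\theta^\intercal(Z-\E Z)|\le2\sigma$. Hence
$\|\theta^\intercal Z\|_{L^q}\le102\,\sigma$. Averaging the $q$th power of this
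bound with \eqref{eq:rotation} also gives $c_q(\E\|Z\|^q)^{1/q}\le102\,\sigma$.
H\"older's inequality on the event $\{Z\ne0\}$ now yields
\begin{align*}
\MSWp(\mu,\nu)&\le\sup_{\theta\in\sph}\|\theta^\intercal Z\|_{L^p}
\le(2\eps)^\alpha\sup_{\theta\in\sph}\|\theta^\intercal Z\|_{L^q}
\le204\,\sigma\eps^\alpha,\\
\SWp(\mu,\nu)&\le c_p\big(\E\|Z\|^p\big)^{1/p}
\le c_p(2\eps)^\alpha\big(\E\|Z\|^q\big)^{1/q}
\le204\,\frac{c_p}{c_q}\,\sigma\eps^\alpha.
\end{align*}

\paragraph{Moments on the sphere.}
Let $G$ be standard Gaussian in $\R^d$ and set $g_d(t):=(\E\|G\|^t)^{1/t}$. The
length and the direction of $G$ are independent, so $c_t=g_1(t)/g_d(t)$. For an
integer $m\ge1$, the chi-squared moment
$g_d(2m)^{2m}=\prod_{j=1}^m(d+2j-2)$ lies between $d^m\vee m!$ and $(d+2m)^m$.
Since $m!\ge(m/e)^m$ and $g_d$ is nondecreasing, $g_d(t)\asymp\sqrt{d+t}$ for
$t\ge2$. This extends to $1\le t\le2$, because H\"older's inequality gives
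$g_d(1)\ge g_d(2)^3/g_d(4)^2\ge\sqrt{d/3}$. Therefore
$c_t\asymp\sqrt{t/(d+t)}\asymp\sqrt{1\wedge t/d}$ for all $t\ge1$.\qed

\end{document}
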